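# APPROXIMATING PARTIAL p-WASSERSTEIN BARYCENTERS OF EXACT MASS ON GRAPHS AND IN GENERAL METRIC SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An α-partial $p$-Wasserstein barycenter of $k$ distributions is a measure of mass α that all of them can supply at the least total transport cost. The case α = 1 is the usual barycenter. Recent fast algorithms may return slightly less than mass α, and making up the difference can cost far more than the optimum.

We give approximation algorithms that return mass exactly α, for every constant $p\ge1$ and every fixed $\varepsilon>0$. On an undirected graph with $M$ edges and polynomially bounded integer lengths, we compute a $(1+\varepsilon)$-approximate partial barycenter on the vertex set in deterministic $(kM)^{1+o(1)}$ time. This follows from a reduction that applies to every metric space. For $n$ input points and $m$ candidate support points of polynomial spread, $(n+km)^{1+o(1)}$ operations of $c$-approximate near-neighbor search with deletions suffice for a $(1+\varepsilon)c$-approximation. We also show that computing the exact optimal cost on graphs, already for $p=k=2$, is at least as hard as detecting a directed cycle of any fixed length.

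## 1 INTRODUCTION

A Wasserstein barycenter summarizes several distributions in a way that respects the geometry of their domain. In the partial version (Kitagawa & Pass, 2015), each input may discard a $1-\alpha$ fraction of its mass, and all inputs send the rest to one common measure.

Anonymous (2027) gave fast packing algorithms for this problem that deliver mass at least $\alpha-\delta$. They asked whether a pure relative approximation, with no missing mass, is possible in similar time. The missing mass matters. Consider the uniform distributions on $\{1,\dots,N\}$ and $\{2,\dots,N+1\}$, with $\alpha=1$. Their common part has mass $1-1/N$ and costs nothing. Joining the two leftover atoms costs $\Omega(N^{p-1})$, while the optimum is at most 1.

A second difficulty appears outside low-dimensional Euclidean space. The compressed distance representations used in that work lose a constant factor in high dimensions and in general metrics. The latter include the shortest-path metrics of meshes, road networks and neighborhood graphs. For $p>1$ one cannot simply route flow along the graph instead, because the cost is not additive along paths.

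We overcome both difficulties, for any number of distributions.

### 1.1 Problem Definition

**Partial barycenters.** Fix a constant $p\ge1$ and a metric space $(\Omega,\mathsf d)$. The input consists of probability measures $\mu_1,\dots,\mu_k$ on finite sets $X_1,\dots,X_k$ of total size $n$, a set $Y$ of $m$ points, and $\alpha\in(0,1]$. Write $|\nu|$ for the mass of a measure ν. A *plan* from $\mu_i$ to ν is a function $f_i\ge0$ with $f_i(x,Y)\le\mu_i(x)$ and $f_i(X_i,y)=\nu(y)$. A *solution* is a measure ν on $Y$ with $|\nu|=\alpha$, together with a plan from each $\mu_i$ to ν. Set
$$\operatorname{cost}(\boldsymbol f)=\sum_i\sum_{x,y}f_i(x,y)\,\mathsf d^p(x,y),\qquad w_p(\boldsymbol f)=(\operatorname{cost}(\boldsymbol f)/k)^{1/p}.$$
Let OPT be the minimum cost. Approximation ratios refer to $w_p$. In the *free-support* problem, ν may use any finite subset of Ω.

Put $V_i=X_i\cup Y$ and $V=\bigcup_iV_i$. We are given $\Delta\ge n+m$ such that all positive distances in $V$ lie in $[1,\Delta]$. We work on a real RAM with the floor function, and the masses are arbitrary. Throughout, $P$ denotes a factor of the form $\Delta^{o(1)}\varepsilon^{-O(1)}$, where the hidden constants depend on $p$ and on the constant $c$ below.

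**Near-neighbor structures.** A *$c$-structure* is initialized with a set $S\subseteq V$ and a radius $r$. It supports deletions from $S$ and queries by points $y\in Y$. A query returns a current point of $S$ within distance $cr$ of $y$, or fails. It may fail only if no current point is within distance $r$. Operations may depend on earlier answers.

### 1.2 Related Work

For $\alpha=1$, the fixed-support linear program is not a minimum-cost flow problem once $k\ge3$ (Lin et al., 2020). First-order methods solve it with an error proportional to the largest cost (Kroshnin et al., 2019). The free-support problem is polynomial in fixed dimension and NP-hard in general (Altschuler & Boix-Adserà, 2021; 2022). It has constant-factor approximations (Borgwardt, 2022; von Lindheim, 2023) and an approximation scheme whose exponent grows with $1/\varepsilon$ (Wang & Xie, 2025). Agarwal et al. (2025) obtain ratio $1+\varepsilon$ in near-linear time for $p=1$ in fixed dimension.

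For $\alpha<1$, Le et al. (2022) give an additive approximation in time exponential in $k$. The closest work is Anonymous (2027). Up to factors polynomial in $\delta^{-1}\log\Delta$, it takes time $n(m+k)$ for a fixed support, and time $kn^{1+1/c^2}$ for a free-support $O(c)$-approximation in Euclidean space. Both algorithms may lose mass δ.

For transport between two measures, proximity search has been used directly (Agarwal & Sharathkumar, 2014) and through spanners (Andoni & Zhang, 2023; Andoni et al., 2026). Beretta et al. (2025) reduce $(1+\varepsilon)$-approximate $W_1$ transport in $\ell_1$ to closest pair, with a constant-factor loss in the saving over the quadratic exponent. We know of no earlier subquadratic $(1+\varepsilon)$-approximation for barycenters on general sparse graphs with $p>1$, even when $\alpha=1$.

### 1.3 Our Contributions

Our first result is almost linear in the size of $k$ distributions on a sparse graph.

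**Theorem 1.** *Let $\mathsf d$ be the shortest-path metric of a connected undirected graph with $M$ edges and positive integer lengths at most $M^{O(1)}$. Let $Y$ be any set of vertices, for example all of them. For any $k$ distributions on the vertices, any $\alpha\in(0,1]$ and any $\varepsilon\ge1/\log^{O(1)}M$, a $(1+\varepsilon)$-approximate solution can be computed deterministically in $(kM)^{1+o(1)}$ time.*

It is a special case of the following reduction.

**Theorem 2.** *Let $c\ge1$ be bounded by a constant and let $\varepsilon\in(0,1]$. In any metric space, a deterministic algorithm computes a $(1+\varepsilon)c$-approximate solution, and an upper bound on its cost that obeys the same ratio. It uses*

1. *for each $i$, at most $P$ $c$-structures on subsets of $X_i$, each with $(|X_i|+m)P$ operations;*
2. *at most $P$ $c$-structures on subsets of $V$, each with $O(n+m)$ operations;*
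3. *$(n+km)P$ additional time.*

**Theorem 3.** *Let $c>1$ be a constant. Solutions of mass exactly α can be computed with the following guarantees. The first algorithm is deterministic, and the others succeed with high probability. In a general metric, a distance evaluation takes unit time.*

| Space | Support | Ratio | Time |
|---|---|---|---|
| any metric | fixed | $1+\varepsilon$ | $(n+m)mP$ |
| Euclidean $\mathbb R^d$ | fixed | $(1+\varepsilon)c$ | $d(n+km)(n+m)^{1/c^2}P$ |
| any metric | free | $2(1+\varepsilon)$ | $n^2P/k$ |
| Euclidean $\mathbb R^d$ | free | $2(1+\varepsilon)c$ | $d\,n^{1+1/c^2}P$ |

For metric costs of polynomial spread, these bounds answer the question of Anonymous (2027) in the settings listed. The last row also removes a factor $k$ from their running time. Their results retain three advantages: the dependence on Δ is polylogarithmic, and their fixed-support algorithm is linear in $m$ and accepts nonmetric costs.

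The next result gives evidence that approximation is necessary on graphs.

**Theorem 4.** *Suppose that, for some $\eta\in(0,1)$, OPT can be computed exactly in $O(M^{2-\eta})$ time in the setting of Theorem 1, with $p=k=2$, $\alpha=1$ and $Y$ the whole vertex set. Then, for every fixed $h$, directed $h$-cycles can be detected in $\widetilde O(M^{2-\eta})$ time. This would refute the $k$-Cycle Hypothesis of Ancona et al. (2019).*

Theorem 2 is proved in two steps. Section 2 gives a coarse algorithm that returns either a solution of exact mass or a dual lower bound, with a gap of $\Delta^{o(1)}$ between them. It repeatedly extends a measure whose mass is too small. The main point is Lemma 4: an obstruction to extending *one particular measure* yields a lower bound for *all* solutions, without losing a factor of $k$.

Section 3 improves the ratio to $(1+\varepsilon)c$. Boosting a coarse dual solver is a known technique for $p=1$ (Sherman, 2017; Zuzic, 2023), and Agarwal et al. (2025) use it for barycenters. There the dual potentials are Lipschitz, which is false for $p>1$. Lemma 6 supplies a substitute. We also keep variables for the endpoints of the transport, rather than for pairs of points, so that near-neighbor search is needed only to match endpoints.

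## 2 A Coarse Algorithm with Exact Mass

By increasing Δ, we assume that it exceeds $1/\varepsilon$ and a sufficiently large constant. Logarithms are binary unless written $\ln$. Set $\beta=8c^2\log\Delta$ and $B=(4\beta)^p$.

**Clusters.** We use the following form of the sparse covers of Awerbuch & Peleg (1990). It is proved in Appendix A.

**Lemma 1.** *For any $r>0$, one can construct $O(\log\Delta)$ families of subsets of $V$, called layers of clusters, with the following properties. Every cluster meets $Y$ and has diameter at most $\beta r$. Clusters of one layer are more than $cr$ apart. For each $y\in Y$, some cluster contains all points of $V$ within distance $r$ of $y$. Each layer requires two $c$-structures and $O(n+m)$ operations.*

Apply the lemma with $r=1,(1+\varepsilon),(1+\varepsilon)^2,\dots$, up to the first value at least Δ. Add a layer of singletons $\{y\}$, $y\in Y$, with $r=0$. There are $O(\varepsilon^{-1}\log^2\Delta)$ layers in all. A cluster $C$ built for radius $r_C$ has *weight* $\ell_C=r_C^p$.

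Let $D(v,w)$ be the least weight of a cluster containing both $v$ and $w$, or ∞ if there is none. Then $\mathsf d^p\le\beta^pD$ always, and $D(v,y)\le2^p\mathsf d^p(v,y)$ for $y\in Y$. Hence
$$D(v,y)\le B\,\bigl(D(v,w)+D(w,y)\bigr)\qquad(v,w\in V,\ y\in Y).\tag{1}$$
Expressions such as $\max_y(t(y)-BD(v,y))$ can be evaluated for all $v\in V_i$ in $(|X_i|+m)P$ time. First maximize $t$ within each cluster, and then maximize over the clusters containing $v$. We write $\operatorname{cost}_D$ for the cost with $D$ in place of $\mathsf d^p$.

**Instances and certificates.** An *instance* is a tuple $\boldsymbol\pi$ of probability measures, with $\pi_i$ on $V_i$. Its solutions are defined as for $\boldsymbol\mu$. Its *overlap* is $\operatorname{ov}(\boldsymbol\pi)=\sum_{y\in Y}\min_i\pi_i(y)$.

A *certificate* consists of $\lambda>0$ and nonnegative functions $\psi_i$ on $Y$ and $\omega_i$ on $V_i$ such that, for all $i$, $v\in V_i$ and $y\in Y$,
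$$\psi_i(y)\le\omega_i(v)+D(v,y),\qquad\sum_i\psi_i(y)\ge\lambda.\tag{2}$$
Its *value* on $\boldsymbol\pi$ is $\alpha\lambda-\sum_i\langle\omega_i,\pi_i\rangle$. This is a lower bound on the $D$-cost of every solution. The goal of this section is the following lemma.

**Lemma 2.** *There is $K=\Delta^{o(1)}$ with the following property. Given an instance $\boldsymbol\pi$ and $G>0$ with $\alpha-\operatorname{ov}(\boldsymbol\pi)\le\Delta^{p+2}G$, one can compute in $(n+km)P$ time either a solution of cost at most $KG$ or a certificate of value at least $G$.*

**Routing one measure in $k$ networks.** Consider a directed network with a sink, costs $\kappa_e\ge0$ and capacities $U_e\in[0,\infty]$. A *potential* is a nonnegative function φ on the nodes that vanishes at the sink and satisfies $\phi(v)-\phi(w)\le\kappa_e$ on every uncapacitated arc $e=(v,w)$. Its *price* is
$$R(\phi)=\sum_{e=(v,w):\,U_e<\infty}U_e\,\bigl(\phi(v)-\phi(w)-\kappa_e\bigr)^+.$$

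**Lemma 3.** *Let $N_1,\dots,N_k$ be such networks, of total size $s\le\Delta^{O(1)}$, each containing a copy of $Y$. Let $\theta,\Gamma>0$, and let $1/\delta$ be an integer in $[2,\Delta]$. In $s\Delta^{o(1)}\delta^{-O(1)}$ time one can compute one of the following:*

*(a) a measure τ on $Y$ with $(1-\delta)\theta\le|\tau|\le\theta$, and a feasible flow from τ to the sink of each $N_i$, with total cost at most $3\Gamma$;*

*(b) a number λ and potentials $\phi_i$ with $\sum_i\phi_i(y)\ge\lambda$ for all $y\in Y$ and $\theta\lambda-\sum_iR(\phi_i)\ge\Gamma$.*

The proof is in Appendix B. We will take θ to be the mass still missing, so the error $\delta\theta$ shrinks from one call to the next.

**From a failed extension to a lower bound.** Outcome (b) will show that the current measure σ is expensive to extend. It does not directly rule out other measures, because $\sum_i\psi_i$ may be much larger than λ on the support of σ. We remove this excess by subtracting a common threshold from all the $\psi_i$. The threshold is regularized by a sup-convolution followed by an inf-convolution, in the spirit of Lasry & Lions (1986).

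**Lemma 4.** *Let $\boldsymbol f$ consist of plans from $\boldsymbol\pi$ to a measure σ of mass $\alpha-\theta$. Given a certificate $(\lambda,\boldsymbol\psi,\boldsymbol\omega)$, put*
$$E=\theta\lambda-\sum_i\bigl(\langle\omega_i,\pi_i\rangle-\langle\psi_i,\sigma\rangle\bigr).$$
*In $(n+km)P$ time one can compute a certificate of value at least $(E-B^2\operatorname{cost}_D(\boldsymbol f))/(2B^2)$.*

*Proof.* For $y\in Y$, find $t(y)\ge0$ with $\sum_i(\psi_i(y)-t(y))^+=\lambda$ by sorting. For $y\in Y$ and $v\in V$, define
$$t_1(y)=\max_{z\in Y}\bigl(t(z)-BD(y,z)\bigr),\qquad t_2(v)=\min_{y\in Y}\bigl(t_1(y)+B^2D(v,y)\bigr).$$
Both functions are nonnegative. For $y,y'\in Y$, inequality (1) gives
$$t_1(y')+B^2D(v,y')\ge t(y)-BD(y',y)+B^2D(v,y')\ge t(y)-B^2D(v,y).$$
Therefore
$$t_2(v)\ge t(y)-B^2D(v,y).\tag{3}$$

Let $z(y)$ attain the maximum defining $t_1(y)$, and set
$$\psi_i'(y)=\bigl(\psi_i(z(y))-t(z(y))\bigr)^+,\qquad\omega_i'(v)=\bigl(\omega_i(v)-t_2(v)\bigr)^+.$$
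Then $\sum_i\psi'_i(y)=\lambda$. For $z=z(y)$, inequalities (2) and (1) give
$$\begin{aligned}\psi_i(z)-t(z)&\le\omega_i(v)+BD(v,y)+BD(y,z)-t(z)\\&=\omega_i(v)+BD(v,y)-t_1(y)\\&\le\omega_i(v)-t_2(v)+2B^2D(v,y).\end{aligned}$$
Thus $(\lambda,\boldsymbol\psi',\boldsymbol\omega')$, divided by $2B^2$, is a certificate.

It remains to bound its value. By (3), for every $y\in Y$,
$$\omega_i'(v)\le\bigl(\psi_i(y)-t(y)\bigr)^++\bigl[\omega_i(v)+B^2D(v,y)-\psi_i(y)\bigr],$$
since the bracket is nonnegative. Apply this to the mass $f_i(v,y)$, and apply $\omega_i'\le\omega_i$ to the unused mass of $\pi_i$. Every plan has marginal σ, so the terms $(\psi_i(y)-t(y))^+$ sum to $\lambda|\sigma|$. We obtain
$$\sum_i\langle\omega'_i,\pi_i\rangle\le\lambda|\sigma|+\sum_i\bigl(\langle\omega_i,\pi_i\rangle-\langle\psi_i,\sigma\rangle\bigr)+B^2\operatorname{cost}_D(\boldsymbol f).$$
The right side equals $\alpha\lambda-E+B^2\operatorname{cost}_D(\boldsymbol f)$. □

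**The algorithm and its analysis.**

*Proof of Lemma 2.* Set
$$\delta=2^{-\lceil\sqrt{\log\Delta}\rceil},\qquad J=\lceil(2p+3)\sqrt{\log\Delta}\rceil,\qquad G_j=(10B^2)^jG.$$
Start with $\sigma(y)=\min_i\pi_i(y)$, scaled down if its mass exceeds α, and with plans of cost zero. We run phases $j=0,\dots,J-1$ and return the current solution if $|\sigma|$ reaches α. At the start of phase $j$ we will have $\operatorname{cost}_D(\boldsymbol f)\le G_j$.

Let $\theta=\alpha-|\sigma|$. The network $N_i$ has a node for each $y\in Y$, a node for each cluster, a separate node $\bar v$ for each $v\in V_i$, and a sink. Its arcs are:

- $y\to C$ for $y\in C\cap Y$, uncapacitated, of cost $\ell_C$;
- $C\to\bar v$ for $v\in C\cap V_i$, uncapacitated, of cost 0;
- $\bar v\to y$ whenever $f_i(v,y)>0$, of capacity $f_i(v,y)$ and cost 0;
- $\bar v\to\text{sink}$, of capacity $\pi_i(v)-f_i(v,Y)$ and cost 0.

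Apply Lemma 3 with $\Gamma=3B^2G_j$.

In outcome (a), subtract the flow on each arc $\bar v\to y$ from $f_i(v,y)$. At each cluster, greedily pair the incoming flow with the outgoing flow, and add these pairs to $f_i$. By flow conservation, the result is a plan from $\pi_i$ to $\sigma+\tau$. It has at most $(|X_i|+m)P$ new entries. The total $D$-cost is at most $G_j+9B^2G_j\le G_{j+1}$, and the missing mass is at most $\delta\theta$.

In outcome (b), we have $\lambda>0$. Put $\psi_i(y)=\phi_i(y)$ and $\omega_i(v)=\phi_i(\bar v)$. The uncapacitated arcs give the first inequality in (2), and the capacitated arcs give $R(\phi_i)\ge\langle\omega_i,\pi_i\rangle-\langle\psi_i,\sigma\rangle$. Hence $E\ge3B^2G_j$ in Lemma 4. We return the resulting certificate, whose value is at least $G_j\ge G$.

After $J$ phases, the missing mass is at most $\delta^J\Delta^{p+2}G\le G/\Delta^{p+1}$. Send that much unused mass from each $\pi_i$ to one point of $Y$. This costs at most $G$, because $k\le\Delta$. The total cost is at most $KG$, where
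$$K=B(10B^2)^J+1=2^{O(\sqrt{\log\Delta}\,\log\log\Delta)}.$$
Since $J$ and $1/\delta$ are $\Delta^{o(1)}$, the time bound follows. □

## 3 Boosting the Approximation Ratio

We now search for a cheap way to move the inputs so that the coarse algorithm can finish at negligible cost.

**Searching for the cost.** Let $\theta_0=\alpha-\operatorname{ov}(\boldsymbol\mu)$. If $\theta_0\le0$, the overlap gives a solution of cost zero. Otherwise
$$\theta_0\le\mathrm{OPT}\le k\Delta^p\theta_0.$$
For the lower bound, some input must bring mass $(\nu(y)-\min_i\mu_i(y))^+$ to each $y$ from distance at least 1. For the upper bound, complete the overlap arbitrarily.

We describe a procedure that takes a guess $g\ge\theta_0$. Any solution it returns has cost at most $(c+\varepsilon)^pg$, and it returns one whenever $g\ge(1+\varepsilon)^p\mathrm{OPT}$. We try $g=\theta_0(1+\varepsilon)^{pj}$ for $j=0,1,\dots$ until the first success. This takes $O(\varepsilon^{-1}\log\Delta)$ guesses and gives ratio $(c+\varepsilon)(1+\varepsilon)^2$. Rescaling ε then gives the ratio in Theorem 2.

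**Movements and loads.** A *movement* $F$ assigns a mass $F_{i,C}(x,y)\ge0$ to each index $i$, cluster $C$ of positive weight, and pair $x\in C\cap X_i$, $y\in C\cap Y$. It is *$c$-short* if it uses only pairs with $\mathsf d(x,y)\le cr_C$. Its *load* is the vector $u=(a,b)$ of marginals
$$a_{i,C}(x)=\sum_yF_{i,C}(x,y),\qquad b_{i,C}(y)=\sum_xF_{i,C}(x,y).$$
Loads have $(n+km)P$ coordinates. For any vector with these coordinates, let
$$\|u\|=\sum_{i,C}\ell_C\bigl(\|a_{i,C}\|_1+\|b_{i,C}\|_1\bigr).$$
A linear functional $L$ is *$w$-bounded* if $|L(u)|\le w\|u\|$ for all $u$.

A movement is *admissible* if $\sum_Ca_{i,C}\le\mu_i$ for all $i$. It then *produces* the instance
$$\pi_i=\mu_i-\sum_Ca_{i,C}+\sum_Cb_{i,C}.$$

Fix an optimal solution $(\nu^*,\boldsymbol f^*)$. Assign each pair $x\ne y$ that it uses to a cluster containing both, at the least radius $r\ge\mathsf d(x,y)$. This gives an admissible 1-short movement. Its load $u^*$ satisfies $\|u^*\|\le2(1+\varepsilon)^p\mathrm{OPT}$, and it produces an instance with $\pi_i^*\ge\nu^*$ for all $i$.

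**Two sources of separating functionals.** The first lemma matches the endpoints prescribed by a vector. It is proved in Appendix A.

**Lemma 5.** *Given $u\ge0$ and $\gamma\in(0,1)$, one can compute a $c$-short movement with load $u'\le u$, and a 1-bounded functional $L_1$, such that*
$$L_1(u^*)\le0,\qquad L_1(u)\ge\|u-u'\|-\gamma\|u\|.$$
*For each $i$ and each layer, this takes $O(1/\gamma)$ structures on subsets of $X_i$, and $O((|X_i|+m)\gamma^{-3})$ operations and additional time.*

The second lemma turns a certificate into a bounded functional. The potentials themselves may vary by much more than $\ell_C$ within a cluster $C$. We use the room between $\psi_i$ and $\omega_i$ to avoid this variation.

**Lemma 6.** *Suppose an admissible movement with load $u''$ produces $\boldsymbol\pi$. From a certificate of value at least $G$ on $\boldsymbol\pi$, one can compute in $(n+km)P$ time a $B$-bounded functional $L_3$ with $L_3(u''-u^*)\ge G$.*

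*Proof.* Fix $i$ and omit it from the notation. Extend ψ by zero to $V_i$. For $x\in X_i$, let
$$\chi(x)=\max\Bigl\{0,\ \max_{y\in Y}\bigl(\psi(y)-BD(x,y)\bigr)\Bigr\}.$$
Then $\psi(x)\le\chi(x)\le\omega(x)$. For $y,y'\in Y$, inequalities (2) and (1) give $\psi(y')-BD(x,y')\le\omega(y)+BD(x,y)$. Hence
$$\psi(y)-BD(x,y)\le\chi(x)\le\omega(y)+BD(x,y).\tag{4}$$

For a cluster $C$, put $\mathrm{lo}=\max_{C\cap Y}\psi$ and $\mathrm{hi}=\min_{C\cap Y}\omega$. For $x\in C\cap X_i$ and $y\in C\cap Y$, define
$$\chi_C(x)=\max\{\mathrm{lo},\min\{\chi(x),\mathrm{hi}\}\},\qquad e_C(y)=\min\{0,\omega(y)-\mathrm{lo}\}.$$
By (4), $\mathrm{lo}-B\ell_C\le\chi(x)\le\mathrm{hi}+B\ell_C$, so $|\chi_C(x)-\chi(x)|\le B\ell_C$. By (2), $|e_C(y)|\le\ell_C$. Moreover,
$$\psi(y)\le\chi_C(x)+e_C(y)\le\omega(y).\tag{5}$$
Indeed, if $\mathrm{lo}\le\mathrm{hi}$, then $e_C(y)=0$ and $\chi_C(x)\in[\mathrm{lo},\mathrm{hi}]$. Otherwise the middle expression equals $\min\{\mathrm{lo},\omega(y)\}$.

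Restoring the index $i$, consider the affine function
$$H(u)=\sum_i\langle\chi_i,\mu_i\rangle+\sum_{i,C}\bigl(\langle\chi_{i,C}-\chi_i,a_{i,C}\rangle+\langle e_{i,C},b_{i,C}\rangle\bigr).$$
In an admissible movement, a unit that stays at $x$ contributes $\chi_i(x)$ to $H$. A unit that moves from $x$ to $y$ through $C$ contributes $\chi_{i,C}(x)+e_{i,C}(y)$. In both cases the contribution lies between the values of $\psi_i$ and $\omega_i$ at the final position of the unit. Consequently,
$$H(u^*)\ge\sum_i\langle\psi_i,\pi_i^*\rangle\ge\alpha\lambda,\qquad H(u'')\le\sum_i\langle\omega_i,\pi_i\rangle\le\alpha\lambda-G.$$
Take $L_3$ to be the negative of the linear part of $H$. □

**An iterative decision procedure.** Set $G=\varepsilon^pg/K$ and $\gamma=G/(12Bg)$. We run multiplicative weights with one expert for each load coordinate and one dummy expert. Let $Z$ be the number of experts. A distribution $q$ over the experts represents the vector $u$ whose coordinate $j$, belonging to cluster $C$, is $2gq_j/\ell_C$. The vectors represented in this way are exactly those with $u\ge0$ and $\|u\|\le2g$.

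We run $T=\lceil(50Bg/G)^2\ln Z\rceil$ rounds. Each consists of four steps.

1. *Match.* Apply Lemma 5 to $u$. This gives a movement with load $u'$ and a functional $L_1$.
2. *Trim.* For each $i$ and $x$, if more than $\mu_i(x)$ leaves $x$, cancel the excess, starting with the clusters of least weight. Let $\ell(i,x)$ be the largest weight at which mass was cancelled, or 0 if none was. The resulting movement is admissible. Call its load $u''$, and define
$$L_2(a,b)=2\sum_{i,C,x}\min\{\ell_C,\ell(i,x)\}\,a_{i,C}(x).$$
3. *Finish.* Apply Lemma 2, with parameter $G$, to the instance $\boldsymbol\pi$ produced by the trimmed movement. If it returns a solution, compose that solution with the movement and stop.
4. *Update.* Otherwise obtain $L_3$ from Lemma 6, and let $L=L_3+BL_2+3BL_1$. The loss of a coordinate belonging to $C$ is its coefficient in $L$ divided by $6B\ell_C$. The dummy has loss 0.

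**Analysis.** All positive weights are at least 1, so the total mass moved is at most $g$. Hence
$$\alpha-\operatorname{ov}(\boldsymbol\pi)\le\theta_0+g\le2g\le\Delta^{p+2}G,$$
and Lemma 2 applies.

Suppose that step 3 finds a solution. The movement costs at most $c^p\|u''\|/2\le c^pg$, and the solution for $\boldsymbol\pi$ costs at most $KG=\varepsilon^pg$. At each point of $V_i$, greedily pair the mass that arrived or stayed with the mass that the solution sends out. This composes the two plans in time linear in their sizes. By the triangle inequality and Minkowski's inequality, the result costs at most $(c+\varepsilon)^pg$.

Now suppose that $g\ge(1+\varepsilon)^p\mathrm{OPT}$, so that $u^*$ is represented by a distribution over the experts. Consider a round that reaches step 4.

If $\ell(i,x)>0$, then exactly $\mu_i(x)$ leaves $x$ after trimming, all of it through clusters of weight at least $\ell(i,x)$. Since $u^*$ is the load of an admissible movement,
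$$L_2(u^*)\le2\sum_{i,x}\ell(i,x)\mu_i(x)=L_2(u'').$$
A cancelled unit contributes $2\ell_C$ to both $L_2(u'-u'')$ and $\|u'-u''\|$. Thus $L_2(u'-u^*)\ge\|u'-u''\|$. As $L_2$ is 2-bounded and $L_3$ is $B$-bounded, we have
$$\begin{aligned}L_3(u-u^*)&\ge G-B\|u-u'\|-B\|u'-u''\|,\\BL_2(u-u^*)&\ge B\|u'-u''\|-2B\|u-u'\|,\\3BL_1(u-u^*)&\ge3B\|u-u'\|-6B\gamma g.\end{aligned}$$
Adding these gives $L(u-u^*)\ge G/2$.

The functional $L$ is $6B$-bounded, so all losses lie in $[-1,1]$. With step size $\sqrt{\ln Z/T}$, multiplicative weights has regret at most $2\sqrt{T\ln Z}$ against any fixed distribution (Arora et al., 2012). Each unsuccessful round contributes at least $G/(24Bg)$ to the regret against the distribution representing $u^*$. If all rounds were unsuccessful, we would have $T\le(48Bg/G)^2\ln Z$, a contradiction.

Finally, $T$, $1/\gamma$, the number of layers and the number of guesses are all of the form $P$. Lemmas 1, 2, 5 and 6 give the claimed resource bounds. This proves Theorem 2. Theorems 1 and 3 are derived in Appendix C, and Theorem 4 is proved in Appendix D.

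## 4 Conclusion

For metric costs of polynomial spread, partial barycenters of exact mass can be approximated with essentially the ratio of near-neighbor search, using almost-linearly many operations. Our bounds are asymptotic and rely on almost-linear minimum-cost flow, so we make no claim of practical speed. It remains open whether the factor $\Delta^{o(1)}$ in Theorem 2 can be made polylogarithmic.

## A Clusters and Matchings from Near-Neighbor Search

*Proof of Lemma 1.* To *extract around* a point, query it repeatedly and delete each answer, until a query fails.

Let $Y'$ be the set of points of $Y$ not yet handled, initially all of $Y$. To build a layer, initialize a structure on $Y'$ with radius $3cr$. Pick a remaining point, delete it, and let $A_0$ consist of that point. Obtain $A_{j+1}$ from $A_j$ by extracting around its newest points and adding the results. Stop at the first $j$ with $|A_{j+1}|\le2|A_j|$, so that $j\le\log m$. Declare $A_j$ a *kernel*, and postpone $A_{j+1}\setminus A_j$ to later layers. Repeat until the structure is empty.

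The kernels are more than $3cr$ apart and have diameter at most $6c^2r\log m$. They contain at least half of $Y'$, so $O(\log\Delta)$ layers suffice.

Next initialize a structure on $V$ with radius $r$. For each kernel, extract around all its points, and let the extracted points form its cluster. Each cluster lies within distance $cr$ of its kernel. Hence clusters are more than $cr$ apart and have diameter at most $\beta r$. A point within distance $r$ of one kernel cannot be extracted by another, so it joins that kernel's cluster. Every query either deletes a point or ends an extraction, which gives the operation count. □

The next proof uses an auction, as in Assadi et al. (2021). Replacing adjacency lists by a structure with deletions is an idea of Efrat et al. (2001).

*Proof of Lemma 5.* Fix $i$ and a layer of radius $r>0$. Its clusters are disjoint, so the relevant coordinates of $u$ form measures $a$ on $X_i$ and $b$ on $Y$. Put $W=|a|+|b|$ and $N=|X_i|+m$. If $W=0$, use the zero movement and the zero functional. Otherwise set $q=\gamma W/(4N)$ and $h=\lceil2/\gamma\rceil$. Create $\lfloor a(x)/q\rfloor$ *items* at each $x$ and $\lfloor b(y)/q\rfloor$ *bidders* at each $y$. There are at most $4N/\gamma$ of these in total.

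Each item has a level, initially 0. For $0\le j<h$, maintain a structure of radius $r$ on the set $S_j$ of points that have an item of level at most $j$. Levels only increase, so these sets only shrink.

An unmatched bidder queries $S_0,S_1,\dots$ in order. If the first success is at $S_j$, the bidder receives label $j$ and takes an item of lowest level at the returned point. That item's level increases by one, and its previous owner becomes unmatched. If all queries fail, the bidder receives label $h$ and retires. The process ends after $O(Nh/\gamma)$ bids, each using at most $h$ queries.

At the end, two properties hold. Every item within distance $r$ of a bidder has level at least that bidder's label. The item owned by a bidder has level at most the label plus one.

For $1\le t\le h$, let $Q_t$ consist of the items of level at least $t$ and the bidders of label less than $t$. By the first property, $Q_t$ meets every item–bidder pair at distance at most $r$. All members of $Q_t$ are matched. By the second property, a matched pair has both ends in $Q_t$ for at most one $t$. So if $\mathcal M$ is the matching, some $t$ satisfies $|Q_t|\le(1+1/h)|\mathcal M|$.

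Move mass $q$ along each matched pair. Its ends are within distance $cr$, so they lie in the same cluster. Call a coordinate *covered* if all its items or bidders, possibly none, belong to $Q_t$. Since $q|\mathcal M|\le W/2$, the covered coordinates have total mass at most
$$q(|Q_t|+N)\le q|\mathcal M|+\gamma W/2.$$
Give covered coordinates coefficient $-r^p$ and all others coefficient $r^p$. Each pair at distance at most $r$ has a covered end, so this functional is nonpositive on $u^*$. On $u$ it is at least $r^p(W-2q|\mathcal M|-\gamma W)$. Summing over all $i$ and all layers proves the lemma. □

## B Proof of Lemma 3

We soften the capacities and apply multiplicative gradient descent with a truncated gradient. This follows the approach to packing programs of Awerbuch & Khandekar (2009) and Allen-Zhu & Orecchia (2015). Here each gradient comes from $k+1$ independent minimum-cost flows.

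**The flow subroutine.** A minimum-cost flow on $s'$ arcs, with integer data bounded by $U$ in absolute value, can be computed deterministically in $(s')^{1+o(1)}\log^2U$ time (van den Brand et al., 2023, Theorem 1.1). With nonnegative costs, capacities may first be truncated at the total supply. The flow can be made acyclic in near-linear time (Sleator & Tarjan, 1983).

Optimal dual variables come from shortest distances in the residual network. One more call finds these distances: ship one unit to each node from a new root joined to all nodes at zero cost, and read the distances along the arcs that carry flow.

**Soft networks.** Add a network $N_0$ in which each $y$ has an uncapacitated arc to a hub, and the hub has an arc of capacity θ to the sink. These arcs cost 0. Every network will also receive an *overflow arc* from each $y$ to its sink. From now on, $s$ counts all arcs including these, so $s\ge(k+1)m$. Set
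$$\zeta=\delta/64,\qquad\Lambda=s/\zeta^2,\qquad z_0=0,\qquad z_{j+1}=\lfloor(1+\zeta^2)z_j\rfloor+1.$$
Let $q=O(\zeta^{-2}\log\Delta)$ be the first index with $z_q>2\Lambda$, and put $\eta=\zeta/(2q)$. Choose the units of mass and cost so that
$$\theta=\frac{2s}{\eta\zeta^2},\qquad\Gamma=\frac{\delta\Lambda\theta}{4}=16\zeta\Lambda\theta.$$

Overflow arcs are uncapacitated and cost $2\Lambda$. Replace every other cost by $\bar\kappa_e=\min\{\lfloor\kappa_e\rfloor,3\Lambda\}$. Round each finite capacity down to a multiple $\bar U_e$ of $1/\eta$. Give each capacitated arc a convex piecewise linear cost, represented by parallel arcs:

- piece 0 has width $\bar U_e$ and slope $\bar\kappa_e$;
- piece $j$, for $0<j<q$, has width $2\eta\bar U_e$ and slope $\bar\kappa_e+z_j$;
- piece $q$ has infinite width and slope $\bar\kappa_e+z_q$.

Because of the overflow arcs, an optimal flow never uses a slope above $2\Lambda$. In particular, its load on a capacitated arc is at most $(1+\zeta)\bar U_e$.

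Let $\Phi(\tau)$ be the sum, over the $k+1$ soft networks, of the minimum cost of routing τ. For positive integral τ with $|\tau|\le2\theta$, the subroutine gives optimal acyclic flows and optimal potentials $\phi_i$. Clipping the potentials to $[0,2\Lambda]$ preserves optimality, since costs are nonnegative and $\phi_i(y)\le2\Lambda$ on $Y$. The clipped functions are also potentials of the original networks.

Write $\psi(y)=\sum_{i=0}^k\phi_i(y)$. In the strong duality identity, retain only piece 0 of each arc. Undoing the rounding adds at most $2\Lambda s/\eta\le\zeta\Lambda\theta$ to the price. Therefore
$$\sum_{i=0}^kR(\phi_i)\le\langle\psi,\tau\rangle-\Phi(\tau)+\zeta\Lambda\theta.\tag{6}$$

**Smoothness.** Let $\xi\in[-1,1]^Y$ and $\tau'(y)=(1-\eta\xi(y))\tau(y)$. We claim that
$$\Phi(\tau')\le\Phi(\tau)+\eta\sum_y\tau(y)\bigl[-\xi(y)\psi(y)+\zeta^2|\xi(y)|(\psi(y)+\Lambda)\bigr].\tag{7}$$
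Decompose the optimal flows into paths, and multiply those starting at $y$ by $1-\eta\xi(y)$. The load of a capacitated arc changes by at most $2\eta\bar U_e$, which is at most the width of any piece.

On an arc that carries flow, the potential drop $g_e$ is a subgradient of its cost at the old load. Since $z_{j+1}-z_j\le\zeta^2z_j+1$, every slope between the old and new loads differs from $g_e$ by at most $\zeta^2g_e+1$. A load change of $x$ therefore changes the cost by at most $g_ex+(\zeta^2g_e+1)|x|$.

Along a path from $y$ in $N_i$, the drops sum to $\phi_i(y)$. One path from each network uses at most $s=\zeta^2\Lambda$ arcs in total. Summing over the paths proves (7).

**The iteration.** Start with $\tau^0\equiv1$ and let $T=\lceil6\ln(2\theta)/(\eta\zeta^2)\rceil$. For $0\le t<T$, compute the potentials for $\tau^t$ and set
$$\xi^t(y)=\min\{\psi^t(y)/\Lambda-1,\ 1\},\qquad\tau^{t+1}(y)=\bigl\lceil(1-\eta\xi^t(y))\tau^t(y)\bigr\rceil.$$

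We first check that $|\tau^t|\le2\theta$ throughout. If $|\tau^t|\le(1+\zeta)\theta$, then $|\tau^{t+1}|\le(1+\eta)(1+\zeta)\theta+m\le2\theta$. Otherwise $N_0$ uses an overflow arc, so its hub has potential $2\Lambda$. Every $y$ sends flow to the hub or along its overflow arc, so $\phi^t_0(y)=2\Lambda$. Then $\xi^t\equiv1$ and no coordinate grows. All flow data are thus integers bounded by $\Delta^{O(1)}$, and the total time is $s\Delta^{o(1)}\delta^{-O(1)}$.

Define
$$A_t=\Phi(\tau^t)+\Lambda(\theta-|\tau^t|),\qquad E_t=\sum_y\tau^t(y)\,|\psi^t(y)-\Lambda|.$$
Fix $y$ and put $e=|\psi^t(y)-\Lambda|$ and $\xi=\xi^t(y)$. Then $|\xi|=\min\{1,e/\Lambda\}$, so $|\xi|e\ge\zeta(e-\zeta\Lambda)$. By (7), before rounding up, $y$ contributes to the change in $A_t$ at most $\eta\tau^t(y)$ times
$$-|\xi|e+\zeta^2|\xi|(e+2\Lambda)\le-\tfrac12\zeta e+\tfrac52\zeta^2\Lambda.$$
Rounding up adds at most $2\Lambda s=\eta\zeta^2\Lambda\theta$, by using overflow arcs. Hence
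$$A_{t+1}-A_t\le-\tfrac12\eta\zeta\,(E_t-12\zeta\Lambda\theta).$$
Since $A_0\le2\Lambda\theta$ and $A_T\ge-\Lambda\theta$, we get
$$\frac1T\sum_{t<T}E_t\le13\zeta\Lambda\theta.\tag{8}$$
Also, $\ln(2\theta)\ge\ln\tau^T(y)\ge-\eta\sum_{t<T}\xi^t(y)-\eta^2T$. As $\psi^t\ge\Lambda(1+\xi^t)$, it follows that
$$\frac1T\sum_{t<T}\psi^t(y)\ge(1-2\zeta)\Lambda\qquad\text{for all }y\in Y.\tag{9}$$

**Outcome (a).** Suppose $A_t\le2\Gamma$ for some $t<T$. Reduce each $\tau^t(y)$ by the largest overflow at $y$ in any network. Delete the overflow, and reduce the remaining flows in topological order so that they carry the new supply. Each unit of supply removed saves at least $2\Lambda$ in cost. So the cost plus $\Lambda(\theta-|\tau|)$ is still at most $2\Gamma$.

Now divide the supply and the flows by $1+\zeta$. All original capacities hold, and $N_0$ ensures $|\tau|\le\theta$. The division increases $\Lambda(\theta-|\tau|)$ by at most $\zeta\Lambda\theta$. Restoring the original costs adds at most $s\theta\le\zeta\Lambda\theta$. The cost plus $\Lambda(\theta-|\tau|)$ is therefore at most $3\Gamma<\delta\Lambda\theta$. Both terms are nonnegative, which gives (a).

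**Outcome (b).** Otherwise $A_t>2\Gamma$ for all $t<T$. Let $\bar\phi_i$ be the average of the $\phi_i^t$. The right side of (6) at step $t$ is at most $\Lambda\theta-A_t+E_t+\zeta\Lambda\theta$. By (8) and the convexity of $R$,
$$\sum_{i=0}^kR(\bar\phi_i)\le\Lambda\theta-2\Gamma+14\zeta\Lambda\theta.$$
Put $\lambda=(1-2\zeta)\Lambda-\bar\phi_0(\text{hub})$. Since $\bar\phi_0(y)\le\bar\phi_0(\text{hub})$, inequality (9) gives $\sum_{i\ge1}\bar\phi_i(y)\ge\lambda$. Since $R(\bar\phi_0)=\theta\bar\phi_0(\text{hub})$,
$$\theta\lambda-\sum_{i\ge1}R(\bar\phi_i)\ge2\Gamma-16\zeta\Lambda\theta=\Gamma.\qquad\square$$

## C Implementing the Near-Neighbor Structures

**Graphs.** We use Theorem 1.4 of Kyng et al. (2024). Consider an undirected graph with $N$ vertices, $M$ edges and lengths in $[1,W]$, where $W=M^{O(1)}$, undergoing edge deletions. Fix a source $v_0$ and $\varepsilon'\ge1/\log^{O(1)}M$. Their deterministic algorithm explicitly maintains forests $F_j$, $0\le j\le\log W$, in total time $M^{1+o(1)}$. Vertices are represented by forest nodes, and forest edges are mapped to edges of the current graph. Whenever $\operatorname{dist}(v_0,v)<2^jN$, the path in $F_j$ from $v_0$ to $v$ maps to a walk of length at most $(1+\varepsilon')\operatorname{dist}(v_0,v)+\varepsilon'2^j$.

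To build a structure on $(S,r)$, we may assume that $r$ is an integer, $N\ge4$ and $\varepsilon'<1/3$. Join a new source $v_0$ to every point of $S$ by an edge of length $r$. Deleting a point deletes its edge. One permanent edge of length $3r$ keeps the source connected. Store $F_j$, for $j=\lfloor\log r\rfloor$, in dynamic trees.

On a query $y$, fail unless the forest path from $v_0$ to $y$ exists and has length at most $(2+3\varepsilon')r$. Otherwise return the vertex $x$ that follows $v_0$ on the corresponding walk. This takes polylogarithmic time.

If a current point of $S$ is within distance $r$ of $y$, then $\operatorname{dist}(v_0,y)\le2r<2^jN$, and the query succeeds. An accepted walk is shorter than $3r$, so it neither uses the permanent edge nor returns to $v_0$. Hence $x\in S$ and $\mathsf d(x,y)\le(1+3\varepsilon')r$.

This is a $(1+3\varepsilon')$-structure. Apply Theorem 2 with $\varepsilon'=\Theta(\varepsilon)$, $\Delta=(kM)^{O(1)}$ and $n+km=O(kM)$. It uses $kP$ structures, which proves Theorem 1.

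**Arbitrary metrics.** Each $y\in Y$ keeps a pointer into a list of $S$. A query advances the pointer past points that are deleted or farther than $r$. This is a 1-structure with total time $O(|S|m)$, plus constant time per operation. It gives the first row of Theorem 3.

**Euclidean space.** Let $N=n+m$. Andoni & Indyk (2006) give random hash functions, sampled and evaluated in $dN^{o(1)}$ time, with the following property. Points within distance $r$ collide with probability at least $q=N^{-1/c^2-o(1)}$, and points farther than $cr$ collide with probability at most $1/N$.

Build $O(\log\Delta)$ independent groups of $h=\lceil2/q\rceil$ hash tables, with buckets stored as linked lists. In each group, a query scans its buckets until it finds a point within distance $cr$ or has seen more than $10h$ farther points.

Fix $x\in S$ and $y\in Y$ within distance $r$. With probability at least $1-e^{-2}-1/10$, they collide in a given group and $y$ has at most $10h$ far collisions there with the initial set $S$. With high probability, every such pair has such a group. Deletions only remove far collisions, so on this event every sequence of operations is answered correctly. Each operation, and the initialization of each point, takes $dN^{1/c^2}\Delta^{o(1)}$ time. This gives the second row.

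**Free support.** We use the standard device of taking one input as the support; compare Borgwardt (2022) and von Lindheim (2023). Any solution decomposes into weighted tuples $(x_1,\dots,x_k)$, each sent to a point $y$. Replacing $y$ by $x_j$ gives a solution on $X_j$, and
$$\frac1k\sum_j\sum_i\mathsf d^p(x_i,x_j)\le2^p\sum_i\mathsf d^p(x_i,y).$$
By Markov's inequality, for at least an $\varepsilon/2$ fraction of the indices $j$, the optimum on $X_j$ is at most $(1+\varepsilon)2^p$ times the free-support optimum. At most an $\varepsilon/4$ fraction have $|X_j|>4n/(\varepsilon k)$.

Sample $O(\varepsilon^{-1}\log\Delta)$ indices and discard those with larger supports. Solve each remaining problem with $Y=X_j$, and keep the solution with the least reported bound. Since $km=O(n/\varepsilon)$, the last two rows follow from the first two after rescaling ε. □

## D Proof of Theorem 4

Fix $h\ge3$. By color-coding (Alon et al., 1995), it suffices to solve $O(\log M)$ instances of the following problem. A graph with $O(M)$ vertices and edges has layers $0,\dots,h$, with edges only between consecutive layers. Layer 0 is $\{1,\dots,N\}$, and layer $h$ consists of copies $1',\dots,N'$. We must decide whether some $v$ is joined to $v'$ by a path of $h$ edges.

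Make the edges undirected, with length 2. Add a hub joined to all vertices by edges of length $h+1$, and call the result the *core*. Its diameter is at most $2h+2\le3h$. We have $\mathsf d(v,v')=2h$ if the required path exists for $v$, and $\mathsf d(v,v')=2h+2$ otherwise.

Set $L=2000hN^2$ and $A=100LN$. For each $v\le N$, add three vertices:

- $x_v$, joined to $v$ by an edge of length $A+Lv$;
- $z_v$, joined to $v'$ by an edge of length $A-Lv$;
- $t_v$, joined to $z_v$ by an edge of length $2A$.

Let $\mu_1$ be uniform on the $x_v$, and let $\mu_2$ be uniform on the $t_v$.

For a pair $(x_v,t_w)$, meeting at $z_w$ costs less than $9A^2$. Meeting in the core costs at least $A^2+(2.99A)^2>9A^2$. Every other vertex is more than $3A$ from one of the two points. So $z_w$ is the best meeting point, and the barycenter problem is an assignment problem. Since $\sum_v(v-\pi(v))=0$ for every permutation π,
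$$N\cdot\mathrm{OPT}=8A^2N+\min_\pi\sum_v\Bigl[4A\,\mathsf d(v,\pi(v)')+\bigl(L(v-\pi(v))+\mathsf d(v,\pi(v)')\bigr)^2\Bigr].$$
For the identity, the sum is at most $N(12Ah+9h^2)<L^2$. Every other permutation has some $v>\pi(v)$, so its sum is at least $L^2$. The identity is therefore optimal, and OPT determines the number of vertices with $\mathsf d(v,v')=2h$. The graph has $O(M)$ edges and polynomially bounded integer lengths, which proves the theorem. □
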